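# The Mini-batch Size and the Variance of Gradients in Stochastic Gradient Descent: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Klabjan (2020) studied how the variance of the gradient at a fixed iteration of stochastic gradient descent (SGD) depends on the mini-batch size $b$. For linear regression the variance is non-increasing in $b$. For two-layer linear networks it is a polynomial in $1/b$ without constant term, and hence non-increasing for large $b$. We give short, self-contained proofs of both results. In regression we draw each small batch from inside a large one. The large-batch run is then a conditional expectation of the small-batch run, so no variance has to be calculated. For networks we expand the whole run in the sample covariance matrices and take a single Gaussian expectation. This also recovers the original description of the coefficients, with the same degree bounds.

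## 1. Introduction

Mini-batch SGD replaces the gradient of a loss function by an average over $b$ random samples. At fixed weights, a larger batch clearly gives a less noisy average. Along a training run the question is harder, because the weights at iteration $t$ are random and their distribution also depends on $b$.

Qian and Klabjan (2020) conjectured that the variance still decreases with $b$ when only the initial weights and the learning rates are fixed. Their main result has two parts. For linear regression, the conjecture holds for all batch sizes (their Theorems 1 and 2). For two-layer linear networks with Gaussian inputs, expected products of weights, gradients and their traces are polynomials in $1/b$, and the conjecture holds for large batch sizes (their Theorems 3 to 5).

Their proofs move backwards through the run, integrating out one batch at a time. Each step produces new second or higher moments, all of which must be carried through an induction. We avoid these moment recursions in both settings.

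- For linear regression, we couple two batch sizes so that one run is the conditional mean of the other (Lemma 1). Checking this takes one line and involves only first moments. The law of total variance then gives the variance theorem (Theorem 2). Jensen's inequality gives the same comparison for every convex function of the weights and the gradient (Theorem 1).
- For networks, we substitute all the updates before taking any expectation, and then apply the Gaussian pairing formula once. The powers of $1/b$, the form of the coefficients and the constant term can all be read from the resulting sum (Theorem 3). The variance statements follow in a few lines (Theorems 4 and 5).

Our theorems and corollaries are numbered like their counterparts in Qian and Klabjan (2020), and we use no lemma from that paper. Section 2 discusses earlier work and Section 3 states the results. Section 4 gives two exact examples that mark their limits, and Section 5 concludes. All remaining proofs are in Appendix A.

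## 2. Literature Review

Mini-batch least squares is usually analyzed through a recursion for the second moments of the iterates (Jain et al., 2018; Ma and Ying, 2021; Meterez et al., 2025). From such recursions, Bordelon and Pehlevan (2022, Appendix D) show that the expected loss with Gaussian features is non-increasing in $b$, and Mulayoff and Michaeli (2024) show that the mean-square stability threshold is non-decreasing in $b$. The regression proof of Qian and Klabjan is of the same type. Even in compact matrix form, this route needs the variance of a batch mean, the recursion itself, and a positivity argument to propagate the comparison. Our proof needs none of the three.

The ideas behind the coupling are classical. Conditioning reduces variance (Rao, 1945; Blackwell, 1947), and successive sample means form a reverse martingale, also when sampling without replacement (Serfling, 1974). The closest use in SGD that we know is by Gürbüzbalaban, Şimşekli and Zhu (2021, Theorem 4 and Remark 13). They apply Jensen's inequality to the multiplier of a single step to compare tail indices across batch sizes. We observe that the conditional-mean relation persists along the entire run.

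For networks, we know of no proof other than the original one. It starts from a moment formula of Magnus (1978) and extends it by induction on the number of distinct samples. It then counts equivalence classes of terms, and finally alternates two conversion lemmas in an induction over time. We replace these steps by the pairing expansion of Wishart moments, a direct consequence of the formula of Isserlis (1918). This expansion is standard in random matrix theory (Bryc, 2008; Redelmeier, 2009; Kuriki and Numata, 2009). We claim no novelty for it and include its short proof. Dyer and Gur-Ari (2019) use related diagrams to study the dependence on network width.

## 3. Analysis

SGD with batch size $b$ performs the updates
$$w_{t+1}^b=w_t^b-\alpha_t g_t^b,\qquad w_0^b=w_0, \tag{1}$$
where $g_t^b$ is the average gradient over the $t$-th batch. Batches at different iterations are independent. The initial weights $w_0$ and the learning rates $\alpha_t$ are arbitrary, deterministic and independent of $b$.

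We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean or Frobenius norm. For a random vector or matrix, $\operatorname{var}(X)=\mathbb E\|X\|^2-\|\mathbb EX\|^2$, with expectations taken over all batches. Qian and Klabjan use "decreasing" in the weak sense, for which we write "non-increasing".

### 3.1 Linear Regression

For data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, let
$$L_i(w)=\tfrac12(w^\top x_i-y_i)^2,\qquad L=\frac1n\sum_{i=1}^nL_i,\qquad g_t^b=\frac1b\sum_{i\in\mathcal B_t^b}\nabla L_i(w_t^b).$$
Here $\mathcal B_t^b$ is a uniformly random subset of $[n]$ of size $b$. The only property of the model that we use is that each $\nabla L_i$ is affine.

Fix $1\le a<b\le n$. Independently at each iteration, draw $\mathcal B_t^b$, and then draw $\mathcal B_t^a$ uniformly among the subsets of $\mathcal B_t^b$ of size $a$. By symmetry, $\mathcal B_t^a$ is uniform among the subsets of $[n]$ of size $a$. Both runs therefore have the correct distribution. Let $\mathcal G$ be the $\sigma$-field generated by all the large batches.

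**Lemma 1.** *Under this coupling, for every $t\ge0$,*
$$\mathbb E[w_t^a\mid\mathcal G]=w_t^b\qquad\text{and}\qquad\mathbb E[g_t^a\mid\mathcal G]=g_t^b.$$

The small-batch run is thus the large-batch run plus noise of conditional mean zero. The next two theorems follow at once.

**Theorem 1.** *For every $t\ge0$ and every convex $\varphi:\mathbb R^p\times\mathbb R^p\to\mathbb R$, the quantity $\mathbb E\varphi(w_t^b,g_t^b)$ is non-increasing in $b\in[n]$. In particular, this holds for $\mathbb EL(w_t^b)$ and, for all $A_1,\dots,A_n\in\mathbb R^{p\times p}$, for*
$$\mathbb E\Big\|\sum_{i=1}^nA_i\nabla L_i(w_t^b)\Big\|^2.$$

**Theorem 2.** *For every $t\ge0$ and $B\in\mathbb R^{p\times p}$, the variances $\operatorname{var}(Bg_t^b)$ and $\operatorname{var}(B\nabla L(w_t^b))$ are non-increasing in $b\in[n]$.*

The case $B=I_p$ is the conjecture for linear regression.

**Corollary 1.** *For every $t\ge0$, $\operatorname{var}(g_t^b)$ and $\operatorname{var}(\nabla L(w_t^b))$ are non-increasing in $b\in[n]$.*

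### 3.2 Two-layer Linear Network with Online Setting

Now $w=(W_1,W_2)$, with $W_1\in\mathbb R^{p_1\times p}$ and $W_2\in\mathbb R^{p_2\times p_1}$. For fixed teacher matrices $W_1^*,W_2^*$, the population loss is
$$\mathcal L(w)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_p)}\|W_2W_1x-W_2^*W_1^*x\|^2.$$
Iteration $t$ uses fresh independent samples $x_{t,1},\dots,x_{t,b}\sim\mathcal N(0,I_p)$. We drop the superscript $b$ and put
$$S_t=\frac1b\sum_{i=1}^bx_{t,i}x_{t,i}^\top,\qquad R_t=W_{t,2}W_{t,1}-W_2^*W_1^*.$$
The stochastic gradients of the two layers are
$$g_{t,1}=W_{t,2}^\top R_tS_t,\qquad g_{t,2}=R_tS_tW_{t,1}^\top. \tag{2}$$
The batch size enters (1) and (2) only through the matrices $S_t$. Replacing every $S_t$ by $I_p$ gives deterministic gradient descent on $\mathcal L$.

**Definition 1.** A *word* in a collection of matrices is a product of these matrices, their transposes and identity matrices, with compatible dimensions. A *trace product* is an expression $\operatorname{tr}(M_1)\cdots\operatorname{tr}(M_h)M_0$, where $h\ge0$ and the $M_j$ are words. Scalars are included by taking $M_0=I_1$. Factors are counted over all the words, whether transposed or not.

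Words are the "multiplicative terms" of Qian and Klabjan. Our first step is purely algebraic.

**Lemma 2.** *Each $W_{t,i}$ is a linear combination of words in $W_{0,1},W_{0,2},W_1^*,W_2^*$ and $S_0,\dots,S_{t-1}$. Each word has at most $3^t$ initial-weight factors and at most $(3^t-1)/2$ factors $S_s$. The same holds for $g_{t,i}$ with $t+1$ in place of $t$. These expansions are identities valid for all symmetric matrices $S_s$. Their coefficients depend only on the learning rates.*

The second step integrates out all the batches together.

**Lemma 3.** *Let $T$ be a trace product with $m$ factors from $S_0,S_1,\dots$, whose other factors are fixed matrices. Then*
$$\mathbb ET=\sum_\pi b^{-k(\pi)}\,T_\pi,$$
*where the finite index set, the integers $0\le k(\pi)\le m$ and the matrices $T_\pi$ do not depend on $b$. Each $T_\pi$ is a trace product made of identity matrices and the fixed factors of $T$, each used once. Exactly one $\pi$ has $k(\pi)=0$, and its term is $T$ with every $S_s$ replaced by $I_p$.*

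For instance, $\mathbb E[S_0AS_0]=A+b^{-1}A^\top+b^{-1}\operatorname{tr}(A)I_p$. Combining the two lemmas gives the representation theorem.

**Theorem 3.** *Let $M$ be a trace product in $g_{t,1},g_{t,2},W_{t,1},W_{t,2},W_1^*,W_2^*$, with $d$ factors $g_{t,i}$ and $d'$ factors $W_{t,i}$. Then, for all $b\ge1$,*
$$\mathbb EM=N_0+\frac{N_1}b+\dots+\frac{N_q}{b^q},\qquad q\le\tfrac12(3^{t+1}-1)d+\tfrac12(3^t-1)d'.$$
*Each $N_k$ is a linear combination, independent of $b$, of trace products in $W_{0,1},W_{0,2},W_1^*,W_2^*$ with at most $3^t(3d+d')$ initial-weight factors. The constant term $N_0$ is the value of $M$ under gradient descent on $\mathcal L$.*

The scalar coefficients in $N_k$ depend only on the learning rates. The original statement leaves them implicit.

**Corollary 2.** *Let $M$ be a trace product in $W_{t,1},W_{t,2},R_t,W_1^*,W_2^*$, with $d$ factors $W_{t,i}$ and $d'$ factors $R_t$. Then $\mathbb EM$ has an expansion of the same form, in which $q$ and the number of initial-weight factors are at most $3^t(d+2d')$.*

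Because the constant term comes from a deterministic run, it cancels in a variance.

**Theorem 4.** *For every $t\ge0$ and $i\in\{1,2\}$ there are constants $\beta_1,\dots,\beta_r$, with $r\le3^{t+1}-1$, such that for all $b\ge1$,*
$$\operatorname{var}(g_{t,i})=\frac{\beta_1}b+\dots+\frac{\beta_r}{b^r}.$$

This improves on the bound $r\le2\cdot3^{t+1}$ in the formal statement of Qian and Klabjan. The opening sentence of their theorem has $2\cdot3^t$ instead, which Section 4.1 shows to be too small.

**Theorem 5.** *For every $t\ge0$ and $i\in\{1,2\}$, either $\operatorname{var}(g_{t,i})=0$ for all $b$, or there is a $b_0$ such that $\operatorname{var}(g_{t,i})$ is strictly decreasing for $b\ge b_0$.*

*Remark 1.* The original proof of Theorem 4 obtains a factor $1/b$ by adding the variances of the $b$ sample gradients, given only $w_0$. For $t\ge1$ these gradients share the random weights $w_t$, so that step omits the term $(1-1/b)\operatorname{var}(\nabla_{W_i}\mathcal L(w_t))$. Identifying $N_0$ makes the step unnecessary.

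*Remark 2.* In a linear network of depth $\ell$, each gradient is a difference of two words, each with one factor $S_t$ and at most $D=2\ell-1$ current weights. The proofs carry over with $D^t$ and $1+D+\dots+D^{t-1}$ as the two bounds in Lemma 2.

## 4. Examples

Both examples have $p=p_1=p_2=1$ and a zero teacher. Then $bS_s$ is chi-squared with $b$ degrees of freedom, so
$$\mathbb ES_s^k=\prod_{j=0}^{k-1}\Big(1+\frac{2j}b\Big). \tag{3}$$
For $k\ge1$, this has degree $k-1$ in $1/b$.

### 4.1 The Degree of the Variance

Let $W_{0,1}=W_{0,2}=1$ and let all learning rates be positive. The two weights keep a common value $u_t$, with
$$g_{t,1}=u_t^3S_t,\qquad u_{t+1}=u_t-\alpha_tu_t^3S_t.$$
By induction, $g_{t,1}$ contains the monomial $\prod_{s=0}^tS_s^{k_s}$, where $k_s=3^{t-s}$, with a nonzero coefficient. All its other monomials divide this one.

By (3) and independence, $\mathbb Eg_{t,1}^2$ has degree exactly $\sum_s(2k_s-1)$ in $1/b$, while $(\mathbb Eg_{t,1})^2$ has degree at most $\sum_s(2k_s-2)$. The variance therefore has degree exactly $3^{t+1}-t-2$. So the bound in Theorem 4 is within $t+1$ of optimal. At $t=2$ the degree is $23$, which exceeds $2\cdot3^2$.

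### 4.2 The Expected Loss

Let $W_{0,1}=2$, $W_{0,2}=1$ and $\alpha_0=5/8$. One step gives
$$W_{1,2}W_{1,1}=\big(1-\tfrac52S_0\big)\big(2-\tfrac54S_0\big)=\tfrac18\big(25(S_0-1)^2-9\big).$$
By (3), $\mathbb E(S_0-1)^2=2/b$ and $\mathbb E(S_0-1)^4=12/b^2+48/b^3$. Hence
$$\mathbb E\mathcal L(w_1)=\frac1{128}\Big(81-\frac{900}b+\frac{7500}{b^2}+\frac{30000}{b^3}\Big),$$
which is strictly increasing for large $b$. The monotonicity of the expected loss in Theorem 1 thus fails for networks. The example also shows that Theorem 5 does not extend to all non-negative traces, an extension mentioned in the introduction of Qian and Klabjan (2020) but not among their theorems.

## 5. Summary and Future Work

Both variance theorems can be proved without a recursion for second or higher moments. In regression, enlarging the batch amounts to taking a conditional expectation. In linear networks, the run is a fixed polynomial in the sample covariances, whose moments are polynomials in $1/b$. Like the original result, Theorem 5 covers only large batches. We do not settle whether the gradient variance of a two-layer linear network is non-increasing over all $b\ge1$.

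## Appendix A. Proofs

### A.1 Proofs of Results in Section 3.1

**Proof of Lemma 1.** The first identity holds at $t=0$. Suppose that it holds at $t$. Given $\mathcal G$, the batch $\mathcal B_t^a$ is independent of the earlier small batches, and hence of $w_t^a$. It contains each $i\in\mathcal B_t^b$ with probability $a/b$. Since each $\nabla L_i$ is affine,
$$\mathbb E[g_t^a\mid\mathcal G]=\frac1a\sum_{i\in\mathcal B_t^b}\frac ab\,\mathbb E[\nabla L_i(w_t^a)\mid\mathcal G]=\frac1b\sum_{i\in\mathcal B_t^b}\nabla L_i(w_t^b)=g_t^b.$$
This is the second identity at $t$. The update (1) then gives the first identity at $t+1$. ∎

**Proof of Theorem 1.** For $a<b$, Lemma 1 and Jensen's inequality give $\varphi(w_t^b,g_t^b)\le\mathbb E[\varphi(w_t^a,g_t^a)\mid\mathcal G]$. Take expectations. The two particular functions are sums of squares of affine functions, and hence convex. ∎

**Proof of Theorem 2.** Let $X^b$ be $Bg_t^b$ or $B\nabla L(w_t^b)$. Both are affine in $(w_t^b,g_t^b)$, so Lemma 1 gives $X^b=\mathbb E[X^a\mid\mathcal G]$ for $a<b$. By the law of total variance,
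$$\operatorname{var}(X^a)=\operatorname{var}(X^b)+\mathbb E\|X^a-X^b\|^2\ge\operatorname{var}(X^b).\qquad∎$$

### A.2 Proofs of Results in Section 3.2

**Proof of Lemma 2.** The claim is trivial for $W_{0,i}$. Suppose that it holds for $W_{t,1}$ and $W_{t,2}$. By (2), $g_{t,i}$ is a difference of two words, each with one factor $S_t$ and at most three current weights. Substituting for these weights gives words with at most $3^{t+1}$ initial-weight factors and at most $3(3^t-1)/2+1=(3^{t+1}-1)/2$ factors $S_s$. The same bounds then hold for $W_{t+1,i}=W_{t,i}-\alpha_tg_{t,i}$. ∎

The next proof uses Isserlis's formula. For centered, jointly Gaussian $Z_1,\dots,Z_{2m}$, not necessarily distinct,
$$\mathbb E[Z_1\cdots Z_{2m}]=\sum_\pi\prod_{\{e,f\}\in\pi}\mathbb E[Z_eZ_f],$$
where $\pi$ runs over the partitions of $[2m]$ into pairs. It follows by comparing the coefficients of $\theta_1\cdots\theta_{2m}$ in $\mathbb E\exp(\sum_e\theta_eZ_e)=\exp(\frac12\sum_{e,f}\theta_e\theta_f\mathbb E[Z_eZ_f])$.

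**Proof of Lemma 3.** Write an entry of $T$ as a sum over matrix indices. The random part of a summand has the form
$$\prod_{j=1}^m(S_{s_j})_{u_{2j-1}u_{2j}}=b^{-m}\sum_{i_1,\dots,i_m\in[b]}\ \prod_{j=1}^mx_{s_j,i_j}(u_{2j-1})\,x_{s_j,i_j}(u_{2j}),$$
where $x(u)$ denotes coordinate $u$ of $x$. Call $2j-1$ and $2j$ the *ends* of factor $j$. A pairing $\pi$ of the $2m$ ends links the $m$ factors into connected components. Let $c(\pi)$ be their number.

Apply Isserlis's formula with $\mathbb E[x_{s,i}(u)x_{s',i'}(u')]=\delta_{ss'}\delta_{ii'}\delta_{uu'}$. The first delta keeps only the pairings in which linked factors have equal times. The second forces the labels $i_j$ to be constant on each component, which leaves $b^{c(\pi)}$ choices. Summing over the retained pairings,
$$\mathbb E\prod_{j=1}^m(S_{s_j})_{u_{2j-1}u_{2j}}=\sum_\pi b^{c(\pi)-m}\prod_{\{e,f\}\in\pi}\delta_{u_eu_f}.$$
This gives the expansion, with $k(\pi)=m-c(\pi)$ and with $T_\pi$ defined by putting the product of deltas in place of the random part. We have $k(\pi)=0$ exactly when the two ends of every factor are paired with each other. That pairing replaces each $S_s$ by $I_p$.

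To see that $T_\pi$ is a trace product, draw $T$ as a multigraph with a vertex for each matrix index and an edge for each factor. The word $M_0$ is a path between the two free indices, and each trace is a cycle. Passing to $T_\pi$ deletes the edges $S_s$ and rejoins their ends in pairs by edges $I_p$. No vertex changes its degree, so the result is again a path between the free indices together with disjoint cycles. Summing over the other indices turns the path into a word and each cycle into a trace, where an edge traversed backwards contributes a transpose. Every fixed factor is used once. ∎

**Proof of Theorem 3.** Substitute the expansions of Lemma 2 into $M$ and multiply out. This writes $M$ as a linear combination of trace products, with coefficients that depend only on the learning rates. Each has at most $3^{t+1}d+3^td'$ initial-weight factors and at most $\frac12(3^{t+1}-1)d+\frac12(3^t-1)d'$ factors $S_s$. Apply Lemma 3 to each and collect powers of $1/b$. The constant term is $M$ evaluated at $S_0=\dots=S_t=I_p$, which is its value under gradient descent. ∎

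**Proof of Corollary 2.** Expanding each $R_t$ gives trace products with no gradient factors and at most $d+2d'$ factors $W_{t,i}$. Apply Theorem 3 to each of them. ∎

**Proof of Theorem 4.** Let $g=g_{t,i}$, and let $\bar g$ be its value under gradient descent. Apply Theorem 3 to $\operatorname{tr}(g^\top g)$, with $(d,d')=(2,0)$, and to $g$, with $(d,d')=(1,0)$. It shows that $\mathbb E\|g\|^2$ and $\|\mathbb Eg\|^2$ are polynomials in $1/b$ of degree at most $3^{t+1}-1$, both with constant term $\|\bar g\|^2$. Their difference is $\operatorname{var}(g)$. ∎

**Proof of Theorem 5.** By Theorem 4, $\operatorname{var}(g_{t,i})=P(1/b)$ for a polynomial $P$ with $P(0)=0$. If $P\ne0$, let $\beta_kz^k$ be its lowest nonzero term, so that $k\ge1$. Variances are non-negative, so $\beta_k=\lim_{b\to\infty}b^kP(1/b)$ is positive. Hence $P'(z)=z^{k-1}(k\beta_k+O(z))>0$ for small $z>0$, and $P(1/b)$ is strictly decreasing for large $b$. ∎
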